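\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Qa}{\mathcal Q_{\mathrm{async}}}
\newcommand{\Qs}{\mathcal Q_{\mathrm{sync}}}
\newcommand{\Qm}{\mathcal Q^{(m)}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\err}{err}

\title{\bf Quantum multiple access without a common clock:\\
the capacity region and the exact order of the worst-case loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unassisted transmission of quantum information over a finite dimensional memoryless quantum multiple access channel (QMAC) with $k$ senders, whose codewords are offset by arbitrary integer delays unknown to them. Classically, such delays never change the sum capacity of a memoryless channel. We show that the quantum sum capacity can be arbitrarily large with a common clock and arbitrarily small without one. Nevertheless, a sender who has a positive rate with a clock always has a positive rate without it. Quantitatively, for every channel and every $m$, the $m$-letter coherent information region remains achievable after scaling by $c_k m^{-2(k-1)}$, and this factor is optimal in the worst case up to a constant depending only on $k$. We also give a multi-letter formula for the asynchronous capacity region. It is the formula of Yard, Devetak and Hayden with equal block lengths replaced by pairwise coprime ones.
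\end{abstract}

\section{Introduction}

In a quantum multiple access channel (QMAC) $\cN^{A_1\ldots A_k\to C}$, independent senders transmit qubits to a common receiver, Charlie. Suppose each sender prepares a state that may be entangled across $m$ channel uses. The coherent informations of the output define a polytope of achievable rates, and we write $\Qm$ for the union of these polytopes. The quantum capacity region $\Qs$ is the closure of $\bigcup_m\Qm$, as Yard, Devetak and Hayden \cite{YDH} showed for two senders (see also \cite{HOW,CW}). This theorem assumes that the senders agree on when a block begins.

Classically the assumption costs little to remove. Poltyrev \cite{Pol} and Hui and Humblet \cite{HH} showed that arbitrary delays only delete the convex hull from the capacity formula of a memoryless channel (see also \cite{FK}). Time sharing is lost, but the sum capacity is not affected. The sum capacity can drop if the channel has memory \cite{Ver}.

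Chakraborty, Nema and Sen \cite{CNS} pointed to the synchronisation required by time sharing as a reason to seek a simultaneous decoder for the QMAC, and constructed one from multi-sender decoupling. Their route to the iid limit assumed the simultaneous smoothing conjecture. That assumption was later avoided \cite{CW,Sen}, and the general conjecture has been refuted \cite{Col}. These coding theorems dispense with time sharing, but they still use a clock, because the entangled $m$-letter blocks of the senders must be aligned. We ask whether the clock itself can be dispensed with. We know of no earlier treatment of this question for quantum information.

Our first result, Theorem~\ref{thm:cap}, determines the asynchronous capacity region $\Qa$. One takes the usual polytopes, but requires the block lengths of the senders to be \emph{pairwise coprime}. In particular the whole single-letter polytope is achievable with no clock.

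Our main results concern the rest of the capacity region. Theorem~\ref{thm:lower} states that for every channel and every $m$,
\[
 c_k\,m^{-2(k-1)}\,\Qm\ \subseteq\ \Qa ,
\]
where $c_k>0$ depends only on $k$. Hence delays never reduce a positive quantum capacity to zero. This is not a consequence of blocks being aligned now and then by chance. A sender does not know which of her blocks are aligned, and an erasure channel that loses at least half of its inputs has no quantum capacity. We instead place the blocks so that the aligned ones always form an authorised set of a quantum secret sharing scheme.

Theorem~\ref{thm:upper} shows that the factor $m^{-2(k-1)}$ is optimal, even for the sum rate. Informally, alignment with each other sender costs a factor $m$, and no-cloning squares the cost. The same theorem gives memoryless channels whose sum capacity is arbitrarily large with a clock and arbitrarily small without one. Thus no decoder, simultaneous or otherwise, can remove the need for synchronisation.

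Several earlier ideas enter the proofs. The coding theorem uses the multi-sender decoupling theorem in the form proved by Colomer and Winter \cite{CW}, with a minimum cut argument in the spirit of \cite{HOW}. The inner bound combines difference sets, as used in asynchronous wake-up schedules \cite{ZHS}, with quantum secret sharing \cite{Got} by codes of Bacon--Shor type \cite{Bac}. Our example builds on retro-correctable channels and their combination with erasure channels \cite{BDSS,SS}, and on the observation that a helper's entangled inputs can create capacity for another sender \cite{GH,KMWY}. Those works are synchronous. The main new tool for the outer bound is a no-cloning inequality for Pauli channels with correlated keys and quantum side information, Lemma~\ref{lem:clone}.

Our results have some restrictions. Delays are whole numbers of channel uses, and there is no entanglement assistance or feedback. The capacity formula is multi-letter, like the synchronous one. The helpers in our example have very large input dimensions, which we have not tried to reduce.

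\subsection{Organisation of the Paper}
\begin{itemize}
\item Section~\ref{sec:pre} defines the model and collects the facts that we use.
\item Section~\ref{sec:cap} determines the capacity region.
\item Section~\ref{sec:lower} proves the inner bound that holds for all channels.
\item Section~\ref{sec:upper} constructs channels for which it is tight.
\item Section~\ref{sec:conc} lists open problems.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
All systems are finite dimensional, logarithms are to base two, and $k\ge2$. We write $[k]=\{1,\ldots,k\}$, $R_S=\bigotimes_{i\in S}R_i$ and $Q(S)=\sum_{i\in S}Q_i$. Intervals of time are intervals of integers. The symbols $\Phi$ and $\pi$ denote maximally entangled and maximally mixed states. A string $K$ of $2\ell$ bits labels a Pauli operator $P_K$ on $\ell$ qubits, with $P_KP_{K'}\propto P_{K\oplus K'}$. For a state $\rho^{MG}$ we put
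\[
 \err(M|G):=1-\max_{\mathcal D}\ \langle\Phi|(\mathrm{id}^M\otimes\mathcal D)(\rho)|\Phi\rangle ,
\]
where $\mathcal D$ ranges over channels from $G$ to a copy of $M$.

\subsection{Entropic Quantities and Codes}
The coherent information is $I(A>B):=-H(A|B)$. The smooth min-entropy $H^\eps_{\min}$ is taken with the purified distance. The binary entropy satisfies $h(x)\le2\sqrt x$.

\begin{definition}
Let $\varphi_i$ be a state, possibly mixed, of $A_i^{\otimes n_i}$ and a reference system. Let $N=\mathrm{lcm}(n_1,\ldots,n_k)$. Apply $\cN^{\otimes N}$ to $\bigotimes_i\varphi_i^{\otimes N/n_i}$, where the copies of each $\varphi_i$ occupy consecutive intervals. Call the output $\omega^{R_1\ldots R_kC^N}$, where $R_i$ collects the references of sender $i$. Define
\[
 \cP(\varphi):=\Big\{Q\in\mathbb R_{\ge0}^k:\ Q(S)\le\tfrac1N I(R_S>R_{S^c}C^N)_\omega\ \text{ for all }S\subseteq[k]\Big\}.
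\]
The \emph{$m$-letter region} $\Qm(\cN)$ is the union of the $\cP(\varphi)$ with $n_1=\cdots=n_k=m$.
\end{definition}

\begin{definition}
A code of length $n$ gives sender $i$ an encoding channel from $q_i\ge0$ qubits to $A_i^{\otimes n}$. Applying it to half of $\Phi$ produces a \emph{codeword} $\chi_i$ on $M_iA_i^{\otimes n}$. Under the delay vector $d\in[0,n)^k$, sender $i$ transmits an independent copy of $\chi_i$ during each interval $d_i+jn+[0,n)$, $j\in\Z$. Let $M_i$ refer to the copy $j=0$. The code has \emph{error $\eps$} if there is a finite $w$ such that
\[
 \err\big(M_1\ldots M_k\,\big|\,C^{[-w,w]}\big)\le\eps\qquad\text{for every }d .
\]
It has \emph{qubit error $\eps$} if, for some $w$ and all $d$ and $i$, the average of $\err(\cdot|C^{[-w,w]})$ over the individual qubits of $M_i$ is at most $\eps$. The region $\Qa(\cN)$ consists of the $Q\ge0$ such that, for every $\eps>0$, some code has error $\eps$ and $q_i\ge n(Q_i-\eps)$ for all $i$.
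\end{definition}

Requiring small error only for $d=0$ defines $\Qs(\cN)\supseteq\Qa(\cN)$. Both regions are closed, and are preserved when rates are decreased. Our definition lets Charlie know $d$. Remark~\ref{rem:unknown} shows that this makes no difference.

\subsection{Useful Facts}

\begin{fact}\label{fact:rec}
Let $\psi^{MGZ}$ be pure, where $M$ consists of $q$ qubits.
\begin{enumerate}
\item If $\|\psi^{MZ}-\pi^M\otimes\sigma^Z\|_1\le\eps$ for some state $\sigma$, then $\err(M|G)\le\eps$.
\item If $\err(M|G)\le\eps$, then $\|\psi^{MZ}-\pi^M\otimes\psi^Z\|_1\le4\sqrt\eps$ and $I(M>G)\ge(1-2\eps)q-2\sqrt\eps$.
\item If $M=M_1\ldots M_J$, then $\err(M|G)\le4\sum_j\sqrt{\err(M_j|G)}$.
\end{enumerate}
\end{fact}
Parts 1 and 2 are Uhlmann's theorem and the quantum Fano inequality. For part 3, use part 2 to decouple each $M_j$ from $Z$ and the other messages, telescope, and apply part 1.

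\begin{fact}[Multi-sender decoupling {\cite[Theorem 3.2]{CW}}]\label{fact:dec}
Consider a pure state on $R_1\ldots R_JGZ$, where the $R_u$ consist of qubits. Apply independent uniformly random Clifford unitaries to the $R_u$, and measure all of $R_u$ except a set $M_u$ of $q_u$ qubits. On average over the unitaries and outcomes,
\[
 \E\,\err(M_1\ldots M_J|G)\le C_J\sum_{\emptyset\ne U\subseteq[J]}\Big(\eps+2^{(\sum_{u\in U}q_u-H^\eps_{\min}(R_U|Z))/2}\Big),
\]
where $C_J$ depends only on $J$.
\end{fact}
Here we have applied Fact~\ref{fact:rec}(1) to each outcome.

\begin{fact}[Equipartition \cite{TCR}]\label{fact:aep}
Fix a finite set of bipartite states and $\gamma>0$. There is $\eps=2^{-\Omega(n)}$ such that, for large $n$, every tensor product of at most $n$ states from the set satisfies $H^\eps_{\min}(R|Z)\ge H(R|Z)-\gamma n$.
\end{fact}

\begin{fact}[Continuity \cite{Win}]\label{fact:cont}
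If $\|\rho-\sigma\|_1\le\eps$, then $|H(A|B)_\rho-H(A|B)_\sigma|\le\eps\log|A|+2$.
\end{fact}

\begin{fact}[Substate theorem \cite{JN}]\label{fact:sub}
If $D(\rho\|\sigma)<\infty$ and $0<\eps<1$, there is a state $\rho'$ with $\|\sqrt\rho\sqrt{\rho'}\|_1^2\ge1-\eps$ and $(1-\eps)\rho'\le2^{(D(\rho\|\sigma)+1)/\eps}\sigma$.
\end{fact}

A state $\rho^{BG}$ is \emph{$\nu$-extendible} if some state on $BG_1\ldots G_\nu$ has marginal $\rho$ on every $BG_\mu$.

\begin{fact}\label{fact:ext}
A $\nu$-extendible state satisfies $1-\err(B|G)\le\frac1\nu\big(1+\frac{\nu-1}{|B|}\big)$. Suppose moreover that $\nu=|B|=2^c$. Measure $B$ in a basis $\Theta$ chosen uniformly from a complete set of mutually unbiased bases. Then the outcome $X$ satisfies $H(X|\Theta G)\ge c-2$.
\end{fact}
\begin{proof}
Apply the best decoder to each $G_\mu$. The $\nu$ projectors that test for maximal entanglement with $B$ have pairwise products of norm $1/|B|$. Their sum therefore has norm at most $1+(\nu-1)/|B|$, which is the first claim. For the collision entropy, Berta, Coles and Wehner \cite[Eqs.~(6), (8)]{BCW} prove
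\[
 H_2(X|\Theta G)=\log\frac{|B|+1}{2^{-H_2(B|G)}+1},\qquad 2^{-H_2(B|G)}\le|B|\,(1-\err(B|G)).
\]
The last expression is at most $2$, and $H\ge H_2$.
\end{proof}

\section{The Capacity Region of the Asynchronous QMAC}\label{sec:cap}

\begin{theorem}\label{thm:cap}
The region $\Qa(\cN)$ is the closure of the union of $\cP(\varphi)$ over all $\varphi$ with pairwise coprime lengths $n_1,\ldots,n_k$. It is unchanged if error is replaced by qubit error.
\end{theorem}

\begin{proof}
We prove the converse for qubit error and achievability for error.

\medskip\noindent\textbf{Converse.}
Suppose $Q$ is achievable with vanishing qubit error, and take a code with qubit error $\eps$. If $Q_i=0$, discard $M_i$ and set $q_i=0$. Let $J$ be a large multiple of $k!$ and put $n_i=Jn+1+(i-1)k!$. A prime dividing two of these numbers divides $k!$, whereas $n_i\equiv1\pmod{k!}$. So they are pairwise coprime. Let $\varphi_i$ be $\chi_i^{\otimes J}$ followed by arbitrary padding.

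Call a codeword \emph{regular} if it is farther than $w+n$ from every sender's padding and from the ends of $[0,N)$. All but a fraction $O(1/J)$ of the codewords are regular. Near a regular codeword the input is that of the original code under some delay vector. Subadditivity of conditional entropy over the qubits of $R_i$ and Fact~\ref{fact:rec}(2) give
\[
 Q_i':=\tfrac1NI(R_i>C^N)\ \ge\ (1-4\sqrt\eps)\,q_i/n-O(1/J).
\]
For small $\eps$ and large $J$ we have $Q'_i>0$ if $Q_i>0$, and $Q_i'=0$ otherwise. Strong subadditivity gives $Q'\in\cP(\varphi)$. Now let $J\to\infty$ and then $\eps\to0$.

\medskip\noindent\textbf{Achievability: creating slack.}
Fix $Q\in\cP(\varphi)$ and $0<\delta<1$. Put
\[
 g(S)=\tfrac1NI(R_S>C^N)_\omega-(1-\delta)Q(S).
\]
The chain rule gives $g([k])-g(S)\ge\delta Q(S^c)$. Let $S_*$ be a maximiser of $g$ that is minimal under inclusion. Then $Q_i=0$ outside $S_*$, and for some $\gamma>0$ we have $g(S)\le g(S_*)-\gamma$ whenever $S\subsetneq S_*$. Set $g'(S)=g(S)-\gamma|S|/(2k)$. There is a constant $b$ such that
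\begin{equation}\label{eq:slack}
 \gamma/2\le g'(S_*)-g'(S)\le b\qquad(S\subsetneq S_*).
\end{equation}
Fix an integer $r>4b/\gamma$ and put $J=2r+3$.

\medskip\noindent\textbf{The random code.}
Let $\nu$ be a large multiple of $N$. A codeword of sender $i$ consists of $J$ \emph{segments}, each initially in the state $\varphi_i^{\otimes\nu/n_i}$. Thus $n=J\nu$. Senders outside $S_*$ discard their references. For $i\in S_*$, embed the reference of each segment in qubits and process it as in Fact~\ref{fact:dec}, keeping $\lfloor(1-\delta)Q_i\nu\rfloor$ qubits. The unitary and the outcome are the \emph{code choice} for that segment, and determine its state. The choices for the segments of a codeword are independent, and are reused in every codeword. On average over its choice, the channel input of a segment is unchanged.

\medskip\noindent\textbf{Choosing what to decode.}
Fix $d$ and a segment $v$ of a codeword $j=0$ of a sender in $S_*$. Let $W$ consist of the times of $v$ and $r\nu$ further times on each side. The segments meeting $W$ have independent code choices. Let $V$ be the set of segments of senders in $S_*$ that lie within $W$. For $T\subseteq V$, let $S_t(T)$ be the set of senders whose segment at time $t$ is in $T$. Choose $T$ to maximise
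\[
 F(T)=\sum_{t\in W}g'(S_t(T)).
\]
We claim that $v\in T$. Call $t$ \emph{full} if $S_t(T)=S_*$. Since $F(T)\ge F(V)\ge|W|g'(S_*)-2\nu b$, inequality \eqref{eq:slack} shows that at most $4\nu b/\gamma<r\nu$ times are not full. So there is a full time on each side of $v$. No segment of $V\setminus T$ contains either of these two times. Adding all missing segments between them makes every time between them full, and changes nothing elsewhere. If $v$ were missing, this would increase $F$. The claim follows.

\medskip\noindent\textbf{Decoding.}
By the Chinese remainder theorem, whatever the delays, there is a time at which every sender begins a copy of her $\varphi_i$. Such times recur with period $N$ and divide $W$ into frames. Before the references are processed, the state of $R_TC^W$ is a tensor product over frames, with factors from a fixed finite set. Except in the $O(1)$ frames cut by an end of a segment or of $W$, the factor is a marginal $\omega^{R_SC^N}$. The same holds for subsets of $T$. Hence, for nonempty $U\subseteq T$, the inequality $F(T)\ge F(T\setminus U)$ gives
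\[
 I(R_U>R_{T\setminus U}C^W)\ \ge\ \sum_{u\in U}q_u+\frac{\gamma\nu}{2k}-O(1).
\]
The left side is $H(R_U|Z)$ for a system $Z$ purifying $R_TC^W$. By Facts~\ref{fact:dec} and~\ref{fact:aep}, a decoder depending only on the code choices in $T$ recovers $M_T$ with average error $2^{-\Omega(\nu)}$. Here the average includes the choices outside $T$. Thus $\E\,\err(M_v|C^W)\le2^{-\Omega(\nu)}$, uniformly in $v$ and $d$.

There are at most $kJn^k$ pairs $(v,d)$, so one code makes all these errors exponentially small. By Fact~\ref{fact:rec}(2), each $M_v$ is then exponentially close to maximally mixed. By Uhlmann's theorem, an exponentially small change to each segment makes $M_v$ exactly maximally mixed, so that the segment is produced by an encoding channel. Only $O(1)$ segments meet each window, so the errors remain exponentially small. Fact~\ref{fact:rec}(3) combines the decoders. Finally let $\nu\to\infty$ and $\delta\to0$.
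\end{proof}

Taking all $n_i=1$ for the channel $\cN^{\otimes m}$ gives
\begin{equation}\label{eq:block}
 m\,\Qm(\cN)\subseteq\Qa(\cN^{\otimes m})\subseteq m\,\Qs(\cN).
\end{equation}
Together with Fact~\ref{fact:rec}(2), this also confirms that $\Qs$ is the closure of $\bigcup_m\Qm$ when mixed $\varphi_i$ are allowed.

\begin{remark}\label{rem:unknown}
The region is the same if Charlie does not know $d$. We may ignore senders on whose input $\cN$ does not depend. Let $\alpha_{i,s}$ be the marginal of symbol $s\in\Z_n$ of $\chi_i$. The outputs at multiples of $2n$ far from the decoding window are independent copies of $\sigma_d=\cN(\bigotimes_i\alpha_{i,-d_i})$. If $d_i\ne d_i'$, then $\sigma_d-\sigma_{d'}$ is a nonzero polynomial in the $\alpha$'s, since $\alpha_{i,-d_i}$ occurs only in the first term. Let each encoder send a fixed generic product state with a tiny probability. This changes the error arbitrarily little and makes the $\sigma_d$ distinct. Charlie can then identify $d$, with arbitrarily small error, from finitely many of these outputs.
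\end{remark}

\section{Inner Bounds using Quantum Secret Sharing}\label{sec:lower}

\subsection{A Warm-Up: One Helper}
Suppose Alice's qubit arrives when Bob helps and is lost otherwise. Suppose also that Bob helps at the times $\{1,2,4\}$ modulo $7$ on his own clock. Under a random delay, each qubit is lost with probability $4/7>1/2$. However, any two translates of $\{1,2,4\}$ meet in an odd number of points. The next lemma therefore lets Alice send one qubit per seven uses under every delay. In this case the code is Steane's.

\begin{lemma}\label{lem:outer}
Let $(\mathsf X_e)$ and $(\mathsf Z_e)$ be two families of subsets, each covering a finite set $\Omega$, with $|\mathsf X_e\cap\mathsf Z_{e'}|$ odd for all $e,e'$. Then a qubit can be encoded into qubit shares indexed by $\Omega$ so that it is exactly recoverable from $\mathsf X_e\cup\mathsf Z_e$ for every $e$. On a maximally mixed input, each share is maximally mixed.
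\end{lemma}
\begin{proof}
Let $\bar X_e$ be the product of Pauli $X$ over $\mathsf X_e$, and $\bar Z_e$ the product of Pauli $Z$ over $\mathsf Z_e$. Every $\bar X_e$ anticommutes with every $\bar Z_{e'}$. The products $\bar X_e\bar X_{e'}$ and $\bar Z_e\bar Z_{e'}$ therefore commute with all these operators, and generate a CSS stabiliser group. Its code space is the tensor product of a qubit and a gauge system, with all $\bar X_e,\bar Z_e$ acting as $X,Z$ on the qubit. Encode with the gauge system maximally mixed. The pair $\bar X_e,\bar Z_e$ defines a qubit within $\mathsf X_e\cup\mathsf Z_e$ that holds the input. A weight one Pauli operator anticommutes with some $\bar X_e$ or $\bar Z_e$. Its expectation in the maximally mixed code state is therefore zero.
\end{proof}

\subsection{The Theorem for Multiple Senders}

\begin{theorem}\label{thm:lower}
For each $k$ there is $c_k>0$ such that every $k$-sender QMAC and every $m\ge1$ satisfy
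\[
 c_k\,m^{-2(k-1)}\,\Qm(\cN)\subseteq\Qa(\cN).
\]
\end{theorem}

Whole blocks must now coincide, and the blocks of one sender must be disjoint. A block cannot remain aligned under a shift that makes it partly overlap itself. We therefore use blocks of $k$ different shapes, so that one shape is always usable with all $k-1$ other senders.

Choose a prime $p$ with $\max(m,k)<p\le2km$. It is odd. For $\tau\in[k]$ let $v_\tau=(1,\tau)$. Let $\mathcal S_\tau$ consist of the following $k+1$ subsets of $\F_p^2$:
\[
 \{0\},\qquad \F_pv_\sigma\quad(\sigma\in[k],\ \sigma\ne\tau),\qquad\{(0,x)+x^2v_\tau:x\in\F_p\}.
\]
Each meets every line of direction $v_\tau$ at most once.

Next, colour a cyclic group $\Z_g$ with one colour called \emph{own} and one colour $(\tau,S)$ for each $\tau\in[k]$ and $S\in\mathcal S_\tau$. We require every colour class $B$ to satisfy $B-B=\Z_g$. This is possible with $g$ depending only on $k$. Indeed, each nonzero difference is realised by at least $g/3$ disjoint pairs, so a random colouring with $J$ colours fails with probability at most $gJ(1-J^{-2})^{g/3}$.

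Put $\Gamma=\F_p^2\times\Z_g$. Call $(x,z)\in\Gamma$ \emph{$\tau$-marked} if $z$ has a colour $(\tau,S)$ with $x\in S$.

\begin{lemma}\label{lem:design}
There are directions $\tau(\theta)$ and nonempty sets $X_\theta,Z_\theta\subseteq\Gamma^{k-1}$, for $\theta\in[T]$ with $T$ bounded in terms of $k$, such that:
\begin{enumerate}
\item all $k-1$ coordinates of every element of $X_\theta\cup Z_\theta$ are $\tau(\theta)$-marked;
\item $\sum_\theta|X_\theta\cap(Z_\theta+\Delta)|$ is odd for every $\Delta\in\Gamma^{k-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work with $\F_2$-valued functions on $\F_p^2$. Let $a_S(\Delta)=|S\cap(S+\Delta)|\bmod2$, and let $\lambda_\sigma$ be the indicator of $\F_pv_\sigma\setminus\{0\}$. Since $p$ is odd, $a_{\F_pv_\sigma}+a_{\{0\}}=\lambda_\sigma$. The equations $x-x'=\alpha$, $x^2-x'^2=\beta$ have one solution if $\alpha\ne0$, have $p$ solutions if $\alpha=\beta=0$, and have none otherwise. So the parabola in $\mathcal S_\tau$ has $a_S=1+\lambda_\tau$. Put $\lambda_0=1+\sum_{\sigma\in[k]}\lambda_\sigma$. The span of $\{a_S:S\in\mathcal S_\tau\}$ then contains $\lambda_\sigma$ for every $\sigma\in\{0,\ldots,k\}\setminus\{\tau\}$.

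Expand $1=\prod_{i=1}^{k-1}\sum_{\sigma=0}^k\lambda_\sigma(\Delta_i)$. Each resulting product omits some $\tau\in[k]$. Hence the constant $1$ is a sum of boundedly many products $\prod_ia_{S_i}(\Delta_i)$, in each of which all the $S_i$ belong to one $\mathcal S_\tau$.

For each such product and each $\zeta\in\Z_g^{k-1}$, choose $z_i,z_i'$ of colour $(\tau,S_i)$ with $z_i-z_i'=\zeta_i$. Create an index $\theta$ with $\tau(\theta)=\tau$, $X_\theta=\prod_i(S_i\times\{z_i\})$ and $Z_\theta=\prod_i(S_i\times\{z_i'\})$. For a given $\Delta$, only the $\zeta$ equal to its $\Z_g$ components contributes. This proves the second property, and the first holds by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q\in\Qm$ and $\eps>0$. By \eqref{eq:block} there is an asynchronous \emph{inner code} for $\cN^{\otimes m}$ with length $n$, error $\eps$ and $q_i\ge n(mQ_i-\eps)$. We first suppose that the channel uses are indexed by $\Z^D$, where $D=3k+4$, and that each sender's input is translated by an arbitrary vector. At the end we fold $\Z^D$ onto the time axis.

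\medskip\noindent\textbf{Wires.}
Write a site as $(x,t)$ with $t\in\Z$ and
\[
 x=\big(u,(u_i,z_i)_{i\in[k]},y\big),\qquad u,u_i\in\Z^2,\quad z_i,y\in\Z .
\]
Let $f_i(x)=(u+u_i\bmod p,\ z_i\bmod g)\in\Gamma$. The \emph{wire} $(x,\tau)$ consists of the sites $(x+sv_\tau,t)$ with $0\le s<m$ and $t\in\Z$, where $v_\tau$ is added to $u$. A wire is thus a sequence of uses of $\cN^{\otimes m}$, indexed by $t$.

The \emph{helping wires} of sender $i$ are the $(x,\tau)$ for which $f_i(x)$ is $\tau$-marked. On each she runs the inner code with independent maximally mixed messages. These wires are disjoint. If two of them meet, they have the same $z_i$ and hence the same colour $(\tau,S)$. Their base points then differ by $sv_\tau$ with $|s|<p$, and the choice of $S$ forces $s=0$.

The \emph{data wires} of sender $j$ lie where $z_j$ has the colour own. Identify $y\bmod Tp$ with a pair $(\theta,\phi)\in[T]\times\Z_p$. Then $(x,\tau(\theta))$ is a data wire if the first coordinate of $u$ is $\phi$ modulo $p$. These wires are disjoint from each other and from her helping wires. Unused sites carry a fixed state. Give each data wire the label
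\[
 \big(\theta,(f_i(x))_{i\ne j}\big)\in\Omega:=[T]\times\Gamma^{k-1}.
\]
Tile $\Z^{D-1}$ by cubes of side $gTp$. In each cube all labels occur equally often, because the $(u_i,z_i)$ with $i\ne j$ vary freely. So the data wires based in a cube split into \emph{bundles} containing one wire of each label. We use the same splitting in every cube. The number of bundles per point of $\Z^{D-1}$ is at least
\begin{equation}\label{eq:density}
 \frac1{gTp\,|\Gamma|^{k-1}}=\frac1{Tg^kp^{2k-1}}.
\end{equation}

\medskip\noindent\textbf{Coding.}
For $e\in\Gamma^{k-1}$ let $\mathsf X_e=\{(\theta,\gamma):\gamma\in X_\theta+e\}$, and define $\mathsf Z_e$ likewise. By Lemma~\ref{lem:design} these families satisfy the hypothesis of Lemma~\ref{lem:outer}. For every bundle and every $n$ consecutive values of $t$, sender $j$ encodes $q_j$ message qubits separately by that lemma. She sends the $q_j$ shares with a given label as one inner codeword on the wire with that label.

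Suppose that, relative to sender $j$, sender $i$ is translated by $(x_i,d_i)$. Put $e=(f_i(x_i))_{i\ne j}$. A data wire with label in $\mathsf X_e\cup\mathsf Z_e$ has $f_i(x-x_i)$ marked with its direction, for every $i\ne j$. It therefore coincides with a helping wire of every other sender. On this wire the inner code operates with delays $d_i$ and maximally mixed messages. Replacing the wire and its decoder by a noiseless channel changes the joint state with any purifying systems by at most $\sqrt\eps$ in trace distance. We do this for the wires of a bundle in turn and then apply Lemma~\ref{lem:outer}. Each message qubit is recovered with error at most $|\Omega|\sqrt\eps$, from outputs within a bounded distance. By \eqref{eq:density} and $p\le2km$, sender $j$ transmits at least $c_km^{-2(k-1)}Q_j-\eps$ qubits per site.

\medskip\noindent\textbf{Folding.}
Each sender's input is a periodic tensor product of pieces of bounded diameter. Identify the box $[0,\Lambda)^D$ with $[0,\Lambda^D)$ through base $\Lambda$ digits. Let a codeword of length $\Lambda^D$ consist of the pieces lying within the box, with the remaining sites filled arbitrarily.

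Fix a delay vector. For each message qubit of sender $j$, fix a site $\xi_j$ of its piece. When that site is sent, each sender $i$ is sending some site $\xi_i$ of her own box. Suppose all the $\xi_i$ are farther than a suitable constant from the boundary. Then for bounded $a\in\Z^D$, the time offset $\sum_la_l\Lambda^{l-1}$ takes every sender to the site $\xi_i+a$, without carries. The qubit therefore has the same surroundings as in $\Z^D$, and can be decoded as above. Each map $\xi_j\mapsto\xi_i$ is a bijection of the box, so only $O(\Lambda^{D-1})$ message qubits are exceptional. The qubit error is at most $|\Omega|\sqrt\eps+O(1/\Lambda)$, and the rates decrease by $O(1/\Lambda)$. Let $\Lambda\to\infty$, then $\eps\to0$, and apply Theorem~\ref{thm:cap}.
\end{proof}

\begin{corollary}
For every QMAC there is $c(\cN)>0$ such that $c(\cN)\,\Qs(\cN)\subseteq\Qa(\cN)$.
\end{corollary}
\begin{proof}
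The region $\Qs$ is bounded and convex. So one of its points is positive in every coordinate that is positive anywhere in $\Qs$. Some $\Qm$ contains such a point too. Apply Theorem~\ref{thm:lower} to that point and decrease rates as needed.
\end{proof}

\section{A Matching Outer Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $k\ge2$ and $0<\eta<1$ there is a constant $C_{k,\eta}$ with the following property. For all integers $m,\ell\ge1$ there is a $k$-sender QMAC with $|A_1|=2^\ell m^{k-1}$ such that $((1-\eta)\ell,0,\ldots,0)\in\Qm$, while every $Q\in\Qa$ satisfies
\[
 \sum_iQ_i\le C_{k,\eta}\big(\ell\,m^{-2(k-1)}+m^{-1/2}\big).
\]
\end{theorem}

Write $\Sigma(\mathcal Q)$ for the supremum of the sum rate over a region $\mathcal Q$.

\begin{corollary}
Fix $k\ge2$.
\begin{enumerate}
\item The infimum of $\Sigma(\Qa)/\Sigma(\Qm)$ over channels with $\Sigma(\Qm)>0$ is $\Theta(m^{-2(k-1)})$.
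\item For every $\eps>0$, some channel has $\Sigma(\Qs)\ge1/\eps$ and $\Sigma(\Qa)\le\eps$.
\item For every $\eta>0$, there are channels with $|A_1|\to\infty$ for which $\Sigma(\Qs)\ge(1-\eta)\log|A_1|$ and $\Sigma(\Qa)$ stays bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\ell=m$ for part 2. Take $\ell=m^{2(k-1)}$ for parts 1 and 3, using $\eta/2$ in part 3. The lower bound in part 1 is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{The Channel}
We call sender 1 Alice and the others helpers. The channel encrypts Alice's input with one key per helper, and Alice selects each key from $m$ types. By entangling his inputs, a helper can reveal keys to Charlie. We arrange that he can reveal the key of any given type in only a fraction $O(1/m)$ of the uses.

Put $a=\lceil\ln(2k/\eta)\rceil$, $r_1=2am$, $w_j=mr_j$ and $r_{j+1}=am2^{w_j}$. Let $L$ be a multiple of $w_1,\ldots,w_m$ so large that $2^{2\ell+1-L/4}\le4/L$. Put $b_j=2^jm^2L$ for $0\le j\le m$.

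Each helper's input goes to his own \emph{key device}. For each type $j\in[m]$, the input contains $r_j/m$ \emph{stored} registers and $r_j$ \emph{measured} registers, each of $b_jL$ qubits. For each $j$ the device does the following, with independent randomness. To announce a value means to include it in Charlie's output.
\begin{enumerate}
\item It delivers each stored register to Charlie with probability $a/r_j$, and otherwise delivers an erasure flag.
\item It cuts each measured register into \emph{cells} of $w_j$ qubits. It measures each cell in a random basis from a complete set of mutually unbiased bases, and announces the bases. The outcomes form strings $X_{j,1},\ldots,X_{j,r_j}$.
\item It draws a uniform $V_j\in\{0,1\}^{b_jL}$ and announces $V_j\oplus X_{j,s}$ for every $s$.
\item It cuts $V_j$ into $b_j$ \emph{words} of $L$ bits. It announces a uniformly random position in $[b_j]$ and a uniformly random function from $L$ bits to $2\ell$ bits. The value of the function on the word at that position is the \emph{key of type $j$}. The key is not announced.
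\end{enumerate}
Alice's input consists of a system $A$ of $\ell$ qubits and a label $(j_2,\ldots,j_k)\in[m]^{k-1}$. The label is measured and announced. Let $K$ be the XOR, over the helpers $i$, of helper $i$'s key of type $j_i$. Charlie receives $A$ conjugated by $P_K$. This defines a memoryless channel.

\subsection{What Charlie Knows about the Keys}
In this subsection one helper feeds an arbitrary state into $n$ uses of his device. Put $\delta=(4a+2)/m$. Let $Y_0$ be the output of steps 1--3, and let $V_j$ now denote the type $j$ strings of all $n$ uses. The stored registers of lower types are too small to reveal much about $V_j$, and those of higher types are delivered too rarely.

\begin{lemma}\label{lem:info}
For every $j$, $I(V_j;Y_0V_{\ne j})\le\delta nb_jL$.
\end{lemma}
\begin{proof}
Let $X$ consist of all type $j$ outcomes, which have total length $\lambda=nr_jb_jL$. Let $O$ consist of the bases, the outputs of step 1, and the outcomes and strings $V$ of the other types. Let $\tilde X$ denote the type $j$ announcements of step 3. Since $V_j$ is independent of $XO$,
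\[
 I(V_j;Y_0V_{\ne j})\le I(V_j;\tilde X|O)\le\lambda-H(X|O).
\]
Write $O=FO'$, where $F$ is the output of step 1 for the types at most $j$. Its erasure pattern is independent of $XO'$, and on average it delivers $\sum_{j'\le j}anb_{j'}L/m\le2anb_jL/m$ qubits. Hence $I(X;F|O')\le4anb_jL/m$.

Expand $H(X|O')$ by the chain rule over cells. Apart from the current basis, each term is conditioned on classical data and on the step 1 outputs of the types above $j$. Each of those registers is delivered with probability at most $2^{-w_j}$. So we can serve $2^{w_j}$ receivers at once, by copying the classical data and handing each register to at most one of them. The state of the current cell and the conditioning system is thus $2^{w_j}$-extendible. By Fact~\ref{fact:ext} the term is at least $w_j-2$. There are $nb_jL/m$ cells, so $\lambda-H(X|O')\le2nb_jL/m$. Adding the two bounds proves the lemma.
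\end{proof}

We need a form of privacy amplification \cite{Ren} whose trace distance is linear in the fraction of information leaked. Related bounds that avoid a square root appear in \cite{SGC}.

\begin{lemma}\label{lem:hash}
Let $U$ be uniform on $L$ bits, with quantum side information $G$. Let $f$ be an independent uniformly random function to $2\ell$ bits, and let $K=f(U)$. Then
\[
 \|\rho^{KfG}-\pi^K\otimes\rho^{fG}\|_1\le4\,(I(U;G)+2)/L .
\]
\end{lemma}
\begin{proof}
Let $\rho_u=T_uT_u^\dagger$ be the state of $G$ given $u$. Put $\sigma=\E_u\rho_u$ and $\eps_u=2(D(\rho_u\|\sigma)+1)/L$. We can write $T_u=S_u+B_u$ with
\[
 S_uS_u^\dagger\le2^{L/2}\sigma,\qquad\|B_u\|_2^2\le\min(1,\eps_u).
\]
If $\eps_u\ge1$, take $S_u=0$. Otherwise Fact~\ref{fact:sub} and Uhlmann's theorem give $\rho'=T'T'^\dagger$ with $\mathrm{Tr}\,T_u^\dagger T'\ge\sqrt{1-\eps_u}$, and we take $S_u=\sqrt{1-\eps_u}\,T'$.

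The distance equals $\E_f\sum_\kappa\|2^{-L}\sum_uc_{u\kappa}\rho_u\|_1$, where $c_{u\kappa}=1[f(u)=\kappa]-4^{-\ell}$. Split
\[
 \rho_u=S_uT_u^\dagger+B_uS_u^\dagger+B_uB_u^\dagger .
\]
The last terms contribute at most $2\E_u\eps_u=4(I(U;G)+1)/L$. For the first terms, H\"older's inequality and the independence of the mean zero variables $c_{u\kappa}$ over $u$ give
\[
 \E\Big\|2^{-L}\sum_uc_{u\kappa}S_uT_u^\dagger\Big\|_1\le\Big(2^{-2L}\sum_u\|\sigma^{-1/2}S_uT_u^\dagger\|_2^2\Big)^{1/2}\le2^{-L/4}.
\]
The middle terms obey the same bound after taking adjoints. Summing over $\kappa$ gives $2^{2\ell+1-L/4}\le4/L$.
\end{proof}

The next lemma makes the keys nearly independent by revealing a few extra words. This is the pinning idea of \cite{Mon,RT}.

\begin{lemma}\label{lem:keys}
Let $K_{tj}$ be the key of type $j$ in use $t$, and let $\bar K_{tj}$ denote all the other keys. The output of the $n$ uses can be enlarged to a system $Y$ such that the numbers
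\[
 \eps_{tj}=\|\rho^{K_{tj}\bar K_{tj}Y}-\pi\otimes\rho^{\bar K_{tj}Y}\|_1,\qquad\iota_{tj}=I(K_{tj};\bar K_{tj}|Y)
\]
satisfy $\sum_t\eps_{tj}\le10\delta n$ for every $j$, and $\sum_{t,j}\iota_{tj}\le n/m$.
\end{lemma}
\begin{proof}
For each $(t,j)$, independently order the $b_j$ words at random. Let $Z_s$ consist of $Y_0$, all the orderings, and the first $s$ words in each. Let $U^s_{tj}$ be word number $s+1$ in the ordering for $(t,j)$, and let $\bar U^s_{tj}$ denote these words for all the other pairs. Define
\[
 g_{tj}(s)=I(U^s_{tj};Z_s),\qquad x_{tj}(s)=I(U^s_{tj};Z_s\bar U^s_{tj}).
\]
Exchanging places $s+1$ and $s+2$ in the ordering for $(t,j)$ preserves the distribution. It follows that
\[
 x_{tj}(s)=I(U^{s+1}_{tj};Z_s\bar U^s_{tj})\le g_{tj}(s+1).
\]
Hence $\sum_{s<b_0}(x_{tj}(s)-g_{tj}(s))\le L$. We can therefore fix $s<b_0$ with
\begin{equation}\label{eq:pin}
 \sum_{t,j}I(U^s_{tj};\bar U^s_{tj}|Z_s)\le nmL/b_0=n/m .
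\end{equation}
The words are independent and uniform. By symmetry, each word in a place after $s+1$ has mutual information $g_{tj}(s+1)$ with $Z_{s+1}$. The chain rule and Lemma~\ref{lem:info} thus give
\[
 (b_j-s-1)\sum_tg_{tj}(s+1)\le\delta nb_jL .
\]
Since $b_j\ge2b_0$, we obtain $\sum_tx_{tj}(s)\le2\delta nL$.

Realise the random position of step 4 as place $s+1$ of the ordering. Let $Y$ consist of $Z_s$ and all the random functions. The bound on $\sum\iota_{tj}$ follows from \eqref{eq:pin} by data processing. Lemma~\ref{lem:hash} gives $\eps_{tj}\le4(x_{tj}(s)+2)/L$. As $L\ge m$, we get $\sum_t\eps_{tj}\le8\delta n+8n/L\le10\delta n$.
\end{proof}

\subsection{A No-Cloning Inequality}
If a message can be recovered from each of two sets of qubits, it is no larger than their intersection. We need a version of this statement when the receivers do not hold sets of qubits, but hold quantum information about correlated keys.

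\begin{lemma}\label{lem:clone}
Consider a state on $MA^n$, where each of the $n$ systems $A$ has $\ell$ qubits. Let $K=(K_1,\ldots,K_n)$ be classical keys with quantum side information $Y$, independent of $MA^n$. Put $\eps_t=\|\rho^{KY}-\pi^{K_t}\otimes\rho^{K_{\ne t}Y}\|_1$. Let $(K',Y')$ be a second such pair, with numbers $\eps_t'$. Then
\[
 I(M>(P_KA^n)Y)+I(M>(P_{K'}A^n)Y')\le\sum_t\Big(2\ell\,\eps_t\eps_t'+4\sqrt{\eps_t}+I(K'_t;K'_{\ne t}|Y')\Big).
\]
\end{lemma}
\begin{proof}
Let $B=P_KA^n$. Purify $MBY$ by a system $E$ that contains a copy of $K$. Then $I(M>BY)=H(M|E)$. Now encrypt $B$ again with an independent copy of $(K',Y')$, and call the result $B'$. A holder of $EB'Y'$ can undo $P_K$ and obtain $(P_{K'}A^n)Y'$. The second coherent information is therefore at most $-H(M|EB'Y')$. Since $Y'$ is independent of $ME$, the left side of the lemma is at most
\begin{equation}\label{eq:cmi}
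 I(M;B'|EY')\le\sum_tH(B'_t|EY')-H(B'|MEY').
\end{equation}

\smallskip\noindent\textbf{The last term.}
Let $E'$ be the environment of the channel $B\to B'Y'$. Weak monotonicity gives $H(B'Y'|ME)\ge-H(B'Y'|E')$. As a function of the input state on $B$, the quantity $H(B'Y'|E')$ is concave and invariant under Pauli conjugation. It is thus largest at $\pi^B$. Purifying $\pi^B$ and using the orthogonality of the Bell states shows that its value there is $n\ell-H(K'Y')$. Consequently
\begin{equation}\label{eq:last}
 H(B'|MEY')\ge H(K'|Y')-n\ell\ge\sum_t\big(H(K'_t|Y')-\ell-I(K'_t;K'_{\ne t}|Y')\big).
\end{equation}

\smallskip\noindent\textbf{The single-site terms.}
If $K_t$ were uniform and independent of everything else, $B_t$ would be maximally mixed and independent of $MB_{\ne t}Y$. By Fact~\ref{fact:rec}(1), $\err(B_t|E)\le\eps_t$. Apply the corresponding decoder $E\to\hat B$, and twirl $B_t\hat B$ by a random $P\otimes\bar P$. The twirl commutes with the second encryption. By data processing and concavity, neither step decreases the conditional entropy in question. We obtain a mixture of Bell states whose label $G$ is independent of $K'Y'$, with $e:=\Pr[G\ne0]\le\min(1,\eps_t)$. Therefore
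\begin{align*}
 H(B'_t|EY')+\ell&\le H(K_t'\oplus G|Y')\\
 &\le H(K'_t|Y')+h(e)+e\,\big(2\ell-H(K'_t|Y')\big)\\
 &\le H(K_t'|Y')+4\sqrt{\eps_t}+2\ell\,\eps_t\eps'_t .
\end{align*}
The last step uses $2\ell-H(K'_t|Y')\le2\ell\eps_t'+2$, from Fact~\ref{fact:cont}. Substituting this and \eqref{eq:last} in \eqref{eq:cmi} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{With a clock.}
Consider $m$ uses. In use $j$, Alice chooses the label $(j,\ldots,j)$ and sends half of $\Phi$. Over the $m$ uses each helper has $r_j$ stored registers of type $j$. He entangles them maximally with his $r_j$ measured registers of type $j$ in use $j$, and keeps no reference. With probability at least $1-e^{-a}$, one of them is delivered. Charlie measures it in the complex conjugates of the announced bases. He learns the corresponding $X_{j,s}$, hence $V_j$, and hence the key. So each of Alice's systems can be decrypted, except with a flagged probability at most $ke^{-a}\le\eta/2$. The coherent information is at least $(1-\eta)\ell$ per use.

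\medskip\noindent\textbf{The helpers have rate zero.}
Every stored register is delivered with probability at most $1/2$. All other outputs of a device, and its keys, are classical. Two receivers can therefore each reproduce Charlie's output jointly with a given helper's reference, by simulating the other senders. By Fact~\ref{fact:ext} with $\nu=2$, each of that helper's qubits has error at least $1/4$.

\medskip\noindent\textbf{Alice's rate without a clock.}
Take a code of length $n$ and error $\eps$, and set $d_1=0$. Apply Lemma~\ref{lem:keys} to the codeword of each helper $i$. This gives numbers $\eps^i_{tj}$ and $\iota^i_{tj}$, where we read $t$ modulo $n$. Different codewords are independent, and we enlarge the output of each in the same way.

Condition on Alice's announced labels $j_i(t)$ for $t\in[0,n)$. Their distribution, and the conditional state of $M_1A^n$, do not depend on the helpers or on $d$. Let $K_t$ be the key applied at time $t$. Let $Y$ consist of the enlarged outputs of all helper codewords that meet $[0,n)$ or the decoding window, together with all their keys that are not used on Alice's codeword. Charlie's output can be simulated from the labels, $P_KA^n$ and $Y$, because Alice's other codewords are independent of these. By Fact~\ref{fact:rec}(2), for every $d$,
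\begin{equation}\label{eq:fano}
 \E_{\text{labels}}\ I(M_1>(P_KA^n)Y)\ge(1-2\eps)q_1-2\sqrt\eps .
\end{equation}

The parameters of Lemma~\ref{lem:clone} satisfy
\begin{equation}\label{eq:xor}
 \eps_t\le\prod_{i=2}^k\eps^i_{t-d_i,\,j_i(t)},\qquad\sum_tI(K_t;K_{\ne t}|Y)\le\sum_{i=2}^k\sum_t\iota^i_{t-d_i,\,j_i(t)}\le\frac{kn}m .
\end{equation}
For the first bound, write the state of helper $i$'s selected key, his other keys and his enlarged outputs as $\pi\otimes\sigma_i+\Delta_i$. Here $\Delta_i$ vanishes when the selected key is traced out. Expand the tensor product over $i$ and take the XOR of the keys. Every term with both a factor $\pi\otimes\sigma_i$ and a factor $\Delta_{i'}$ vanishes. Only the ideal term and the image of $\bigotimes_i\Delta_i$ remain. The second bound follows from data processing, the independence of the helpers and the chain rule.

Now choose two independent uniform vectors $d,d'$ of helper delays. Put $\kappa=(10\delta)^{k-1}$. For any fixed labels, \eqref{eq:xor} and Lemma~\ref{lem:keys} give $\E\,\eps_t\le\kappa$, and hence $\E\,\eps_t\eps'_t\le\kappa^2$. Apply Lemma~\ref{lem:clone} to the keys arising under $d$ and $d'$, and average over the delays and labels. With \eqref{eq:fano} this yields
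\[
 2\big((1-2\eps)q_1-2\sqrt\eps\big)\le n\big(2\ell\kappa^2+4\sqrt\kappa+k/m\big).
\]
Letting $\eps\to0$ gives $Q_1\le\ell\kappa^2+2\sqrt\kappa+k/m$. Since $\kappa=\big((40a+20)/m\big)^{k-1}$, the theorem follows.\hfill$\square$

\section{Conclusion and Open Problems}\label{sec:conc}
We have determined the quantum capacity region of a QMAC whose senders share no clock. We have also found the exact order $m^{-2(k-1)}$ of the fraction of the $m$-letter region that survives in the worst case. Simultaneous decoding achieves the single-letter polytope without a clock. Rates that rely on entanglement between channel uses can be lost almost entirely, though never completely.

Two questions remain. The first is how large the loss can be as a function of the total input dimension, since our helpers' dimensions grow like a tower in $m$. The second is whether every channel admits codes with a bounded excess of shared entanglement over transmitted qubits that recover its synchronous rates, or more generally how limited entanglement assistance, as studied in \cite{CNS,Sen}, trades off against synchronisation.

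\end{document}
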